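# ASYMPTOTICALLY SHARP CONVERGENCE RATES FOR INCONSISTENT LEAST SQUARES PROBLEMS WITHOUT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

Broyden's method with a suitable line search solves regular square systems superlinearly without divided difference Jacobians, and Griewank hoped for an extension to least squares problems with nonzero residual. We study how fast any method can converge on such problems if it sees only exact residual values. Let each residual depend nonlinearly on at most $\ell$ known linear combinations of the variables.

If the Jacobian is Lipschitz and uniformly of full rank, and the scaled residual and initial error are at most $\rho\le1/4$, the best worst-case error of a deterministic method falls by a factor of order $\rho$ per $\ell+1$ evaluations. This is the rate of Gauss–Newton with forward differences. For analytic residuals and minimizers with positive definite Hessian, the highest R-order per evaluation is $1+(2+o(1))\ell^{-2}\ln\ell$ as $\ell\to\infty$, even with randomization and unlimited memory. A globally convergent method attains the leading term. Both barriers appear when just one residual is nonlinear.

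## 1. Introduction and assumptions

An overdetermined system $g(x)=0$, with $g:\mathcal D\subset\mathbf R^n\to\mathbf R^m$, is usually solved by minimizing

$$\gamma(x)\equiv\tfrac12\|g(x)\|^2. \tag{1.1}$$

The problem is called *inconsistent* if $g(x_*)\ne0$ at the minimizer $x_*$. We write $G$ for the Jacobian of $g$, use Euclidean norms, and set $\gamma=\infty$ outside the open set $\mathcal D$.

For $m=n$, Griewank [10] proved that fixed scale secant updates with a derivative-free line search converge superlinearly from any compact level set on which $g$ is injective and $G$ is nonsingular and Lipschitz. He remarked that no quasi-Newton method was known for inconsistent problems, and named such an extension as a long-term goal. Since the term "quasi-Newton" has no fixed definition, we ask what can be achieved by any method that relies on values of $g$. Our assumptions are as follows.

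– The residuals have the partitioned form

$$g_i(x)=a_i^Tx+f_i(S_ix), \tag{1.2}$$

where the $a_i$ and $S_i$ are known, and each $S_i$ has at most $\ell$ rows, which are linearly independent. Unstructured problems correspond to $\ell=n$.

– A *method* is given $x_0$, $g(x_0)$ and $G(x_0)$ free of charge. It generates points $x_1,x_2,\dots$, where $x_{k+1}$ is any measurable function of these data and of $g(x_1),\dots,g(x_k)$. A *randomized* method may also use independent random numbers. Arithmetic is exact and memory is unlimited. The $x_k$ include all iterates, line search trials and difference points. An answer returned after $k$ evaluations can be regarded as $x_{k+1}$.

– The *R-order* of a sequence $x_k\to x_*$ is the supremum of the $\lambda\ge1$ for which $\|x_k-x_*\|\le\exp(-c\lambda^k)$ with some $c>0$ and all large $k$. Orders are thus measured per evaluation.

The benchmark is differencing, whose cost is given by an idea of Newsam and Ramsdell [15].

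**LEMMA 1.** *If $G$ has Lipschitz constant $\tau$, then $g(x)$ and $\ell$ further values within distance $h$ of $x$ determine $G(x)$ up to an error $C\tau h$, where $C$ is computable from the $S_i$. If $g$ has Lipschitz second derivatives, another $\ell(\ell+1)/2$ values within distance $2h$ determine all $\nabla^2g_i(x)$ up to $O(h)$.*

PROOF. Choose $V\in\mathbf R^{n\times\ell}$ with unit columns such that every $S_iV$ has full row rank. Almost any $V$ will do. The matrices $R_i=(S_iV)^+S_i$ satisfy $S_iVR_i=S_i$, so that

$$g_i(x+s)=g_i(x+VR_is)+a_i^T(s-VR_is).$$

Hence the derivatives of $g$ at $x$ are known affine functions of those of $y\mapsto g(x+Vy)$ at $0$. These can be estimated by forward differences on the points $he_a$ and $h(e_a+e_b)$, $1\le a\le b\le\ell$. ∎

Existing methods for inconsistent problems use exact Jacobians [7], differences [4], or interpolation with safeguarded geometry [5]. Superlinear convergence from values alone has long been attainable for sufficiently smooth problems [13].

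Less is known about barriers. Brent, Winograd and Wolfe [3] showed that order 2 per evaluation cannot be exceeded for one equation in one unknown. A recent order barrier for systems [6] concerns methods without memory. The lower bounds in [19] count full linearizations, and those in [12] assume noisy or comparison oracles. The results of [8, 11] concern linear problems, on which $n$ matrix-vector products always suffice. We know of no earlier sharp order barrier for multivariate least squares or minimization methods with memory.

Our results may be listed as follows.

(a) For Lipschitz $G$ and a scaled residual of size at most $\rho$, the best worst-case error of a deterministic method after $k$ evaluations lies between

$$(c\rho)^{\lfloor k/(\ell+1)\rfloor+2}\quad\text{and}\quad(3\rho)^{\lfloor k/(\ell+1)\rfloor+2}, \tag{1.3}$$

where $c>0$ is an absolute constant.

(b) For fixed $\ell$, randomization improves the contraction per $\ell+1$ evaluations by at most a factor $O(\ln(1/\rho))$.

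(c) On almost every member of a fixed family of analytic problems, the R-order $\lambda$ of any given method satisfies

$$\ln\lambda\le(2\ln\ell+O(\ln\ln\ell))/\ell^2. \tag{1.4}$$

(d) A globally convergent method attains (1.4), apart from the $\ln\ln\ell$ term, at every minimizer with positive definite Hessian, provided that $g$ has locally Lipschitz second derivatives.

The main result is (c). All our hard problems have the form

$$g(x)=\big(x,\;u(x^{(1)},\dots,x^{(\ell)})\big)\in\mathbf R^{n+1} \tag{1.5}$$

with a single nonlinear residual $u$. The last $n-\ell$ variables decouple, so we take $n=\ell$ when proving lower bounds on the error.

Assertions (a) and (b) are proved in Section 2, (c) in Section 3, and (d) in Section 4. Section 5 contains a summary and discussion.

## 2. Residuals with a Lipschitz Jacobian

In this section $\mathcal D=\mathbf R^n$ and, for all $x,z,s$,

$$\|G(x)-G(z)\|\le\|x-z\|,\qquad\|G(x)s\|\ge\|s\|. \tag{2.1}$$

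General constants $\tau$ and $\sigma$ in these inequalities are removed by scaling $x$ and $g$, which multiplies the residual by $\tau/\sigma^2$. For $0<\rho\le1/4$, let $\mathcal G(\rho)$ consist of the problems $(g,x_0)$ satisfying (2.1) for which $\gamma$ has a stationary point $x_*$ with

$$\|x_0-x_*\|\le\rho,\qquad0<\|g(x_*)\|\le\rho.$$

We first construct a family of such problems, from which members will be selected by the resisting oracle technique of [14]. Let $b(y)$ be a fixed smooth function of $\|y\|$ that equals 1 for $\|y\|\le1/2$ and 0 for $\|y\|\ge1$. There is a constant $\kappa\in(0,1]$, independent of the dimension, such that the Hessian of $\kappa b(y)(\xi^Ty+\omega)$ has norm at most $1/2$ whenever

$$\|\xi\|\le1,\qquad|\omega|\le1. \tag{2.2}$$

Put $r=\rho/2$, fix $\theta\in(0,1/2]$, and let $d_j=r(\theta\kappa r)^j$. Given pairs $(\xi_j,\omega_j)$ satisfying (2.2), start from $\varphi_0=0$, $z_0=0$ and define

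$$\varphi_{j+1}(x)=\varphi_j(x)+\kappa d_j^2\,b(y)(\xi_j^Ty+\omega_j),\qquad y=\frac{x-z_j}{d_j},$$

$$z_{j+1}=z_j-\kappa rd_j\xi_j. \tag{2.3}$$

Let $U_j$ be the open ball of radius $d_j$ about $z_j$. Then $U_{j+1}$ lies within distance $d_j/2$ of $z_j$, so the limit $x_*$ of the $z_j$ satisfies

$$\|x-x_*\|\ge d_j/2\quad\text{for all }x\notin U_j. \tag{2.4}$$

By induction, $\varphi_j$ is affine on $U_j$ with gradient $-z_j/r$. The Hessians of the increments are nonzero on disjoint sets, and $\varphi_j$ vanishes outside $U_0$. Therefore

$$\|\nabla^2\varphi_j\|\le1/2,\qquad\|\nabla\varphi_j\|\le r/2,\qquad|\varphi_j|\le r^2/4.$$

The $\varphi_j$ converge in $C^1$ to a function $\varphi$ that agrees with $\varphi_j$ outside $U_j$. In (1.5) take

$$u=(r^2+2r\varphi)^{1/2},\quad\text{so that}\quad\gamma(x)=\tfrac12\|x\|^2+\tfrac12r^2+r\varphi(x).$$

This $\gamma$ is strongly convex, and $\nabla\gamma(x_*)=\lim(x_*-z_j)=0$. Moreover $15/16\le u^2/r^2\le17/16$. For each partial sum the Hessian of the corresponding $u$ is bounded by $r/(2u)+r^4/(4u^3)<1$, so (2.1) holds in the limit. Fixing any $x_0$ with $\|x_0\|=r$, we obtain a problem in $\mathcal G(\rho)$. The values $g(x_0)$ and $G(x_0)$ do not depend on the pairs $(\xi_j,\omega_j)$.

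**THEOREM 2.** *Assertion (a).*

*Let $0<\rho\le1/4$. For every structure (1.2), the Gauss–Newton method with suitable forward differences satisfies*

$$\|x_{k+1}-x_*\|\le(3\rho)^{\lfloor k/(\ell+1)\rfloor+2}\quad\text{for all }k\ge0$$

*on all problems in $\mathcal G(\rho)$. Conversely, for every deterministic method there is a problem in $\mathcal G(\rho)$ of the form (1.5) on which*

$$\|x_{k+1}-x_*\|\ge(\kappa\rho/4)^{\lfloor k/(\ell+1)\rfloor+2}\quad\text{for all }k\ge0.$$

PROOF. Suppose that $\|x-x_*\|\le\delta\le\rho$ and $\|B-G(x)\|\le\delta/4$. Then $\|B^+\|\le16/15$. Since $G(x_*)^Tg(x_*)=0$, the point $x_+=x-B^+g(x)$ satisfies

$$x_+-x_*=-(B^TB)^{-1}(B-G(x_*))^Tg(x_*)+B^+[B(x-x_*)-g(x)+g(x_*)].$$

Consequently

$$\|x_+-x_*\|\le\left(\tfrac{16}{15}\right)^2\tfrac54\delta\rho+\tfrac{16}{15}\cdot\tfrac34\delta^2\le3\rho\delta.$$

The first step is free. By Lemma 1 each later step costs $\ell+1$ evaluations, which we can place within distance $\delta$ of the current iterate. The evaluation points of group $j=0,1,\dots$ are therefore within $2\rho(3\rho)^{j+1}$ of $x_*$. This proves the first assertion.

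For the converse take $\theta=1/2$. We choose the pairs so that the first $j(\ell+1)$ evaluation points lie outside $U_j$. Assume this for some $j$, and answer the next $\ell$ evaluations according to $\varphi_j$. These answers determine one further point $\hat x$.

In the scaled variable $y$, those of the $\ell$ points that belong to $U_j$ lie on a hyperplane $\xi^Ty+\omega=0$ with $\|\xi\|=1$ and $|\omega|\le1$. All three choices

$$(\xi_j,\omega_j)\in\{0,\ (\xi,\omega),\ -(\xi,\omega)\}$$

are consistent with the answers given. The three resulting balls $U_{j+1}$ lie in disjoint open slabs parallel to the hyperplane. At most one of them meets the hyperplane, and at most one contains $\hat x$. We select a ball that does neither, and answer at $\hat x$ according to $\varphi_{j+1}$. This completes the induction.

All answers agree with the limit $\varphi$. For $j=\lfloor k/(\ell+1)\rfloor$ we have $x_{k+1}\notin U_{j+1}$, and (2.4) gives the stated bound. ∎

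Some loss of speed is to be expected, since $\gamma$ need not have a Hessian at $x_*$. The point of Theorem 2 is the count $\ell+1$. For small $\rho$, no deterministic updating scheme can keep the Gauss–Newton rate while saving even one evaluation per step. Random directions do not change this count.

**THEOREM 3.** *Assertion (b).*

*There is a constant $c_\ell>0$ with the following property. For $0<\rho\le1/4$ and every randomized method, some problem in $\mathcal G(\rho)$ of the form (1.5) yields*

$$\liminf_{k\to\infty}\|x_k-x_*\|^{(\ell+1)/k}\ge c_\ell\,\rho/\ln(1/\rho)\quad\text{almost surely.}$$

PROOF. Draw the pairs $(\xi_j,\omega_j)$ independently from the standard normal law conditioned on (2.2). Call $j$ *bad* if one of the first $\ell+1$ evaluation points falling into $U_j$ lies in $U_{j+1}$. The runs on $\varphi$ and $\varphi_{j+1}$ agree up to and including the first point in $U_{j+1}$. Hence badness is decided by the run on $\varphi_{j+1}$.

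Fix the earlier pairs and the method's random numbers. For the moment let $(\xi_j,\omega_j)$ be an unconditioned normal vector, and regard the method as a rule acting on values of $\varphi_{j+1}$, extended arbitrarily where necessary. Each evaluation in $U_j$ reveals at most one linear functional of this pair, and other evaluations reveal nothing about it.

After at most $\ell$ evaluations in $U_j$, the hyperplane in the preceding proof supplies an unobserved unit direction $(\xi,\omega)$ with $\|\xi\|\ge1/\sqrt2$. The component of the pair in that direction is still standard normal and independent of the others. By (2.3), the next point lies in $U_{j+1}$ only if $\xi_j$ is within $\theta$ of a prescribed vector. This has probability at most $2\theta$.

Sum over $\ell+1$ points and restore the condition (2.2). It follows that, given the earlier pairs, $j$ is bad with probability at most $C_\ell\theta$ for some $C_\ell\ge1$. Choose $\theta=1/(2C_\ell\ln(1/\rho))$. By the strong law for bounded martingale differences, the bad indices almost surely have upper density at most $C_\ell\theta\le1/2$.

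If $x_k\in U_J$, every good $j<J$ accounts for $\ell+1$ earlier points in $U_j\setminus U_{j+1}$. Thus $k\ge(\ell+1)(1-C_\ell\theta-o(1))J$. By (2.4), the lower limit in question is at least

$$(\theta\kappa r)^{1/(1-C_\ell\theta)}\ge(\theta\kappa r)^{1+1/\ln(1/\rho)}\ge c_\ell\,\rho/\ln(1/\rho).$$

Fubini's theorem now provides a fixed problem. ∎

## 3. An order barrier for analytic residuals

For analytic problems cutoff functions are unavailable, and every old evaluation remains informative. A method may also learn some components of $x_*$ far more accurately than others. We therefore use a random problem and follow the whole ellipsoid of gradients at $x_*$ that the data leave undetermined.

Let $\mathcal D$ be the open unit ball of $\mathbf R^\ell$, where $\ell\ge2$. Write $\|\chi\|_K$ for the maximum over $\overline{\mathcal D}$ of the norms of the derivatives of $\chi$ of orders $0,\dots,K$. Let $\mathcal H$ be the real Hilbert space of power series with orthonormal basis $2^{-|\alpha|}x^\alpha$, $\alpha\in\mathbf N^\ell$. Its norm is written $\|\chi\|$. Multiplication by a coordinate is a bounded operator on $\mathcal H$.

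With independent standard normal $\xi_\alpha$, put

$$\psi(x)=\sum_\alpha2^{-|\alpha|}\xi_\alpha x^\alpha.$$

Almost surely $\psi$ is analytic near $\overline{\mathcal D}$, and each $\|\psi\|_K$ has finite expectation. Fix $0<\rho\le1/4$ and $r=\rho/2$. The event

$$E=\{\|\psi\|_2<r^2/4\}$$

has positive probability, since a remote tail of the series is likely to be small and is independent of the leading coefficients. On $E$ we consider

$$g(x)=\big(x,(r^2+2\psi(x))^{1/2}\big),\qquad\gamma(x)=\tfrac12\|x\|^2+\tfrac12r^2+\psi(x). \tag{3.1}$$

Whenever $\|\psi\|_2\le1/2$, the equation $x+\nabla\psi(x)=0$ has a unique solution $x_*\in\mathcal D$ by the contraction principle. The matrix

$$T=(I+\nabla^2\psi(x_*))^{-1}$$

then has its eigenvalues in $[2/3,2]$. Thus (3.1) is an analytic problem with strongly convex $\gamma$ and $0<\|g(x_*)\|\le\rho$.

Fix a method and a point $x_0\in\mathcal D$. We regard the method as acting on values of $\psi$, and let it continue arbitrarily if the square root is undefined. Let $\mathcal F_k$ be the $\sigma$-field generated by its random numbers, the initial data and the first $k$ evaluations. Define

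$$J_k=\{\chi\in\mathcal H:\ \nabla\chi(x_0)=0,\ \chi(x_0)=\dots=\chi(x_k)=0\},$$

where points outside $\mathcal D$ are ignored. These spaces are closed under multiplication by polynomials. Both $J_k$ and $J_{k+1}$ are determined by $\mathcal F_k$.

Conditionally on $\mathcal F_k$ we have

$$\psi=\bar\psi+\zeta, \tag{3.2}$$

where $\bar\psi$ is known and $\zeta$ is a standard normal series in an orthonormal basis of $J_k$. This familiar property of adaptive information [18] follows by conditioning on one linear functional at a time. The coefficients of $\zeta$ in the original basis have variance at most 1. Hence the expectations of $\|\zeta\|_K$ and $\|\bar\psi\|_K$ are bounded independently of $k$.

Call a sequence of smooth maps $F_k$ from $\mathcal D$ into a separable Hilbert space *admissible* if $F_k$ is $\mathcal F_k$-measurable and its derivatives of each order have a deterministic bound independent of $k$. The next lemma says that such a map cannot be much smaller at $x_*$ than its variation in the directions in which $x_*$ is still uncertain.

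**LEMMA 4.** *Let $F_k$ be admissible and $\beta>0$. Almost surely on $E$ there is a $k_0$ such that*

$$\|F_k'(x_*)\,T\nabla\chi(x_*)\|\le\varepsilon^{-\beta}(\|F_k(x_*)\|+\varepsilon)\,\|\chi\| \tag{3.3}$$

*for all $k\ge k_0$, $0<\varepsilon\le e^{-k}$ and $\chi\in J_k$.*

PROOF. We use the inequalities of Markov and Remez [1]. If a polynomial $p$ of degree at most $K$ has maximal modulus $S$ on an interval of length $h$, then $|p'|\le2K^2S/h$ there. Moreover the subset on which $|p|<sS$ has measure at most $4hs^{1/K}$. Both facts extend to polynomials with values in a Hilbert space by taking scalar components.

Fix integers $i\ge k\ge1$, and put $\varepsilon=e^{-i}$ and $h=\varepsilon^{\beta/5}$. We show that the inequality obtained from (3.3) by replacing $\varepsilon^{-\beta}$ with $h^{-4}$ fails on $E$ with probability $O(i^{-3})$, uniformly in $k$. These bounds are summable over all pairs $i\ge k$, so the Borel–Cantelli lemma applies. Rounding a general $\varepsilon$ down to some $e^{-i}$ then gives (3.3) for large $k$.

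Choose an integer $K\ge10/\beta$, and assume that $i$ is large. Let $\zeta'$ be a conditionally independent copy of $\zeta$ in (3.2), and abbreviate $L\chi=F_k'(x_*)T\nabla\chi(x_*)$. Call the pair $(\zeta,\zeta')$ *exceptional* if $\bar\psi+\zeta$ belongs to $E$, and

$$\|\bar\psi\|_{K+2},\ \|\zeta\|_{K+2},\ \|\zeta'\|_{K+2}\le i^3, \tag{3.4}$$

and

$$\|L\zeta'\|>h^{-3}(\|F_k(x_*)\|+\varepsilon).$$

We bound the probability of this event by the Gaussian rotation device of Maurey and Pisier [16]. Put $\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta$. For every $\theta$, the pair $(\zeta_\theta,\partial_\theta\zeta_\theta)$ has the same conditional law as $(\zeta,\zeta')$.

Suppose that it is exceptional for some $\theta\in[0,h]$. Then $\|\bar\psi+\zeta_\theta\|_2\le r^2/4+2i^3h<1/2$ on the whole interval, so the corresponding minimizer $x_*(\theta)$ is defined there. By implicit differentiation, the derivatives of

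$$\Phi(\theta)=F_k(x_*(\theta))$$

up to order $K+1$ are bounded by a fixed power of $i$. Also $\Phi'(\theta)=-L\,\partial_\theta\zeta_\theta$, with $L$ formed at $\bar\psi+\zeta_\theta$. Since $h^K\le\varepsilon^2$, the Taylor polynomial $p$ of degree $K$ satisfies $\|\Phi-p\|\le\varepsilon$ and $\|\Phi'-p'\|\le\varepsilon$ on $[0,h]$.

Let $S$ be the maximum of $\|p\|$ on this interval. Outside a set of measure $4h^{1+1/K}$ we have $\|p\|\ge hS$, and therefore

$$\|\Phi'\|\le\varepsilon+2K^2h^{-2}(\|\Phi\|+\varepsilon)\le h^{-3}(\|\Phi\|+\varepsilon).$$

Thus the exceptional $\theta$ never fill more than a fraction $4h^{1/K}$ of $[0,h]$. Averaging over $\theta$ shows that $(\zeta,\zeta')$ is exceptional with probability at most $4h^{1/K}$.

Finally, let $\|L\|$ be the operator norm on $J_k$. Given $\mathcal F_k$ and $\zeta$, one scalar component of $L\zeta'$ is centred normal with standard deviation $\|L\|$. Hence $\|L\zeta'\|<h\|L\|$ has probability at most $h$. Since the expectations in question are bounded, (3.4) fails with probability $O(i^{-3})$. So the probability that $E$ holds and $\|L\|>h^{-4}(\|F_k(x_*)\|+\varepsilon)$ is at most

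$$h+4h^{1/K}+O(i^{-3})=O(i^{-3}).\qquad∎$$

The second ingredient is algebraic, and uses the symmetry of Hessians.

**LEMMA 5.** *Let $\mu\ge0$, and let $\mathcal Q$ be a space of symmetric $\ell\times\ell$ matrices with $\dim\mathcal Q>\mu\ell$. Let $\mathcal Q_1,\dots,\mathcal Q_t$ be subspaces of codimension at most $\mu^2/4$ in $\mathcal Q$, and let $T$ be symmetric with eigenvalues in $[2/3,2]$. Then there are $Q_j\in\mathcal Q_j$ with $\|Q_j\|\le1$ and*

$$\|Q_tT\cdots Q_1T\|\ge c(\ell,t)>0.$$

PROOF. For each of the finitely many possible lists of dimensions, the data $(T,\mathcal Q,\mathcal Q_1,\dots,\mathcal Q_t)$ range over a compact set. The maximal norm of the product depends continuously on them. It therefore suffices to find a nonzero product. Replacing $Q$ by $T^{1/2}QT^{1/2}$, we may assume that $T=I$.

For a subspace $U\subset\mathbf R^\ell$, let $\mathcal Q(U)$ consist of the members of $\mathcal Q$ with range in $U$. Choose $U$ minimal subject to $\dim\mathcal Q(U)>\mu\dim U$. Since $\dim\mathcal Q(U)\le(\dim U)^2$, we have $\dim U>\mu$.

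Let $0\ne Y\subset U$. By symmetry, the members of $\mathcal Q(U)$ that vanish on $Y$ form the space $\mathcal Q(U\cap Y^\perp)$. By minimality its dimension is at most $\mu(\dim U-\dim Y)$. Hence the restrictions to $Y$ of the members of $\mathcal Q(U)$ form a space of dimension greater than $\mu\dim Y$.

Put $Y_0=U$, and let $Y_j\subset U$ be spanned by the images of $Y_{j-1}$ under $\mathcal Q_j\cap\mathcal Q(U)$. If $\dim Y_{j-1}>\mu/2$, then counting these maps from $Y_{j-1}$ to $Y_j$ gives

$$\dim Y_{j-1}\cdot\dim Y_j>\mu\dim Y_{j-1}-\mu^2/4\ge\tfrac12\mu\dim Y_{j-1}.$$

By induction $\dim Y_t>\mu/2$, so some product is nonzero. ∎

**THEOREM 6.** *Assertion (c).*

*Let $\ell\ge2$, let $t$ and $q$ be positive integers with*

$$tq+2\ell\sqrt{\ell(q-1)}<\ell(\ell+1)/2, \tag{3.5}$$

*and put $\lambda=(6t+7)^{1/(tq)}$. Apply any deterministic or randomized method to (3.1) from any fixed $x_0\in\mathcal D$. Then almost surely on $E$ there is a $C<\infty$ such that*

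$$\|x_k-x_*\|\ge\exp(-C\lambda^k)\quad\text{for all large }k. \tag{3.6}$$

PROOF. We measure the uncertainty of the value at $x_*$ by

$$v_i=\max\{\chi(x_*):\chi\in J_i,\ \|\chi\|\le1\}.$$

Let $D_i:J_i\to\mathbf R^\ell$ be the map $\chi\mapsto\nabla\chi(x_*)$, and put $w_i=\|D_i\|$. When $D_i$ is onto, define

$$|p|_i=\min\{\|\chi\|:\chi\in J_i,\ D_i\chi=p\}=\|D_i^+p\|.$$

If $\chi$ attains $v_i$, then $\chi(x)\,p^T(x-x_*)$ belongs to $J_i$, has norm $O(\|p\|)$, and has gradient $v_ip$ at $x_*$. It belongs to $J_{i+1}$ if $p$ is orthogonal to $x_{i+1}-x_*$. Thus, with $c>0$ depending only on $\ell$,

$$\sigma_{\min}(D_i)\ge cv_i,\qquad w_{i+1}\ge cv_i. \tag{3.7}$$

Here $\sigma_{\min}$ denotes the $\ell$-th singular value.

Put $P=tq$, $A=\ell(7^P+1)$ and $\beta=1/A$. We apply Lemma 4, with a common $k_0$, to the following admissible sequences $F_i(x)$.

(i) The functional $\chi\mapsto\chi(x)$ on $J_i$.

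(ii) For each $a=1,\dots,\ell$, the $a$-th exterior power of the map $\chi\mapsto\nabla\chi(x)$ on $J_{i+1}$, with the Hilbert–Schmidt norm.

(iii) The vector $x-\hat x_{i+1}$, where $\hat x_{i+1}$ is the projection of $x_{i+1}$ onto $\overline{\mathcal D}$.

The maps in (i) and (ii) are extended to $\mathcal H$ by orthogonal projection, so their target spaces do not depend on $i$.

Our goal is the implication

$$v_k\ge\eta\quad\Longrightarrow\quad v_{k+P}\ge\eta^{6t+7} \tag{3.8}$$

for $k\ge k_0$ and $0<\eta\le\min\{\eta_0,e^{-k-P}\}$. Here $\eta_0\le1/2$ depends only on $\ell$ and $t$, and is chosen so small that one factor $\eta$ absorbs the constant in each estimate below. Assume $v_k\ge\eta$, and use (3.3) with $\varepsilon=\eta^A$, so that $\varepsilon^{-\beta}=\eta^{-1}$. All indices $i$ below lie between $k$ and $k+P$.

*Step 1: a crude bound.* Let the unit vector $\chi\in J_i$ attain $w_i$. Use (3.3) for the sequence (i), and evaluate the functional on its left-hand side at $\chi$ itself. This gives

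$$\tfrac23w_i^2\le\nabla\chi(x_*)^TT\nabla\chi(x_*)\le\eta^{-1}(v_i+\varepsilon).$$

Consequently

$$w_i\ge\eta^s\ \text{ and }\ 2s+3\le A\quad\Longrightarrow\quad v_i\ge\eta^{2s+3}. \tag{3.9}$$

Together with (3.7), this shows that $v_i\ge\eta^s$ implies $v_{i+1}\ge\eta^{2s+5}\ge\eta^{7s}$ for $1\le s\le7^{P-1}$. Hence $v_i\ge\eta^{7^P}$ and $\sigma_{\min}(D_i)\ge\eta^{7^P+1}$ throughout. In particular each $D_i$ is onto, and every product of at most $\ell$ of its singular values is at least $\varepsilon$.

*Step 2: unobserved Hessians regenerate uncertainty.* Let $i<k+P$, and let $\omega\in J_{i+1}$ satisfy $\nabla\omega(x_*)=0$. We claim that

$$|\nabla^2\omega(x_*)\,Tp|_{i+1}\le C_1\eta^{-1}\|\omega\|\,|p|_i\quad\text{for all }p, \tag{3.10}$$

where $C_1$ depends only on $\ell$. The argument is a quantitative form of the differentiation of minors used by Flanders [9].

Write the singular value decomposition of $D_{i+1}$ as $D_{i+1}\chi_a=\sigma_au_a$, with $\sigma_1\ge\dots\ge\sigma_\ell$. Because $\nabla\omega(x_*)=0$, the derivative of

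$$\nabla\chi_1(x)\wedge\dots\wedge\nabla\chi_{a-1}(x)\wedge\nabla\omega(x)$$

at $x_*$ in the direction $Tp$ equals

$$\sigma_1\cdots\sigma_{a-1}\;u_1\wedge\dots\wedge u_{a-1}\wedge\nabla^2\omega(x_*)Tp.$$

The $a$-th exterior power of $D_{i+1}$ has Hilbert–Schmidt norm at most $2^\ell\sigma_1\cdots\sigma_a$. So (3.3) for the sequence (ii), with $\chi=D_i^+p$, yields

$$\sigma_1\cdots\sigma_{a-1}\,|u_a^T\nabla^2\omega(x_*)Tp|\le\eta^{-1}(2^\ell\sigma_1\cdots\sigma_a+\varepsilon)\,\|\omega\|\,|p|_i.$$

Divide by $\sigma_1\cdots\sigma_a\ge\varepsilon$. Since $|y|_{i+1}^2=\sum_a(u_a^Ty/\sigma_a)^2$, we obtain (3.10).

Now let $\mathcal Q$ be the space of symmetric matrices $Q$ with

$$(x_i-x_*)^TQ(x_i-x_*)=0\quad\text{for }k<i\le k+P.$$

If $\chi\in J_k$ attains $v_k$ and $Q\in\mathcal Q$, then

$$\omega(x)=\tfrac12\chi(x)\,(x-x_*)^TQ(x-x_*)$$

belongs to $J_{k+P}$ and has norm $O(\|Q\|)$. At $x_*$ its gradient is zero and its Hessian is $v_kQ$. The dependence of $\omega$ on $x_*$ and on later points is harmless, since (3.10) holds for all $\omega$ simultaneously. Therefore

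$$|QTp|_{i+1}\le\eta^{-3}\|Q\|\,|p|_i\quad\text{for }Q\in\mathcal Q,\ k\le i<k+P. \tag{3.11}$$

*Step 3: one such loss covers $q$ evaluations.* For $j=1,\dots,t$ put $i=k+(j-1)q$. Let $\mathcal Q_j$ consist of the $Q\in\mathcal Q$ for which

$$D_{i+1}^+QTp\in J_{i+q}\quad\text{for every }p.$$

This imposes at most $q-1$ linear conditions for each of $\ell$ basis vectors $p$. So $\mathcal Q_j$ has codimension at most $\ell(q-1)$ in $\mathcal Q$. For its members we have $|QTp|_{i+q}=|QTp|_{i+1}$.

By (3.5), Lemma 5 applies with $\mu=2\sqrt{\ell(q-1)}$. It provides matrices $Q_j\in\mathcal Q_j$ of norm at most 1 and a unit vector $p$ such that $y=Q_tT\cdots Q_1Tp$ satisfies $\|y\|\ge c(\ell,t)$. On the other hand, (3.11) and (3.7) give

$$|y|_{k+P}\le\eta^{-3t}|p|_k\le c^{-1}\eta^{-3t-1}.$$

Hence $w_{k+P}\ge\|y\|/|y|_{k+P}\ge\eta^{3t+2}$. Since $6t+7\le A$, the implication (3.9) proves (3.8).

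*Step 4: conclusion.* Almost surely $x_*\ne x_0$, because $\nabla\psi(x_0)$ has a density. Then $J_{k_0}$ contains a polynomial with nonzero gradient at $x_*$, so $w_{k_0}>0$. It follows that $v_{k_0}>0$, for otherwise (3.3) for the sequence (i) would give $\frac23w_{k_0}^2\le\varepsilon^{1-\beta}$ for all small $\varepsilon$.

We may thus start (3.8) at $k_0$ with a sufficiently small $\eta$, and the restriction on $\eta$ persists under iteration. As $v_k$ is nonincreasing, we obtain $v_k\ge\exp(-C_2\lambda^k)$ for some $C_2>0$ and all $k$.

Finally, (3.7) and (3.3) for the sequence (iii) give

$$\tfrac23cv_k\le\varepsilon^{-1/2}(\|x_{k+1}-x_*\|+\varepsilon)$$

for $k\ge k_0$ and $0<\varepsilon\le e^{-k}$. The choice $\varepsilon=\exp(-4C_2\lambda^k)$ proves (3.6). ∎

## 4. A globally convergent method of nearly maximal order

The barrier is nearly attained by combining Lemma 1 with the device of Shamanskii [17] and Brent [2], who reuse one matrix for several steps. Let $p(y)$ and $H(y)$ denote the approximations to $\nabla\gamma(y)$ and $\nabla^2\gamma(y)$ obtained from Lemma 1 with the current increment $h_i$. For a fixed integer $t\ge1$ the scheme is as follows.

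(i) Set $i=0$, $z_0=x_0$ and $\alpha=1$, and choose $h_0\in(0,1)$.

(ii) Compute $p_i=p(z_i)$ and $H_i=H(z_i)$.

(iii) Starting from $y_0=z_i$, compute $y_{s+1}=y_s-H_i^{-1}p(y_s)$ for $s=0,\dots,t-1$.

(iv) Let $z_{i+1}$ be a point with smallest $\gamma$ among $z_i$, $y_t$ and $z_i-\alpha p_i$.

(v) Halve $\alpha$ unless

$$\gamma(z_i-\alpha p_i)\le\gamma(z_i)-\tfrac12\alpha\|p_i\|^2+h_i^{1/2}. \tag{4.1}$$

(vi) Set $h_{i+1}=h_i^{t+1}$, increase $i$, and return to (ii).

A candidate or test is omitted if it cannot be formed because $H_i$ is singular or a value needed for differencing lies outside $\mathcal D$. Since $g(z_i)$ is already known, a cycle requires at most

$$N=\ell(\ell+1)/2+t(\ell+1)+1$$

evaluations.

**THEOREM 7.** *Assertion (d).*

*Let $g$ have the form (1.2) and locally Lipschitz second derivatives, and let $\Omega=\{x\in\mathcal D:\gamma(x)\le\gamma(x_0)\}$ be compact. Then $\nabla\gamma(z_i)\to0$. If $\nabla^2\gamma$ is positive definite at some accumulation point $x_*$ of the $z_i$, then the sequence of all evaluation points converges to $x_*$ with R-order at least $(t+1)^{1/N}$.*

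PROOF. All $z_i$ lie in $\Omega$. For large $i$, step (ii) is feasible and $p_i=\nabla\gamma(z_i)+O(h_i)$. For all $\alpha$ below a fixed positive threshold, Taylor's theorem on a compact neighbourhood of $\Omega$ gives

$$\gamma(z_i-\alpha p_i)\le\gamma(z_i)-\tfrac12\alpha\|p_i\|^2+O(h_i).$$

Hence $\alpha$ is halved only finitely often, and (4.1) eventually holds with constant $\alpha$. Since $\gamma\ge0$ and $\sum h_i^{1/2}<\infty$, it follows that $\sum\|p_i\|^2<\infty$. This proves the first assertion.

Now suppose that $e_i=\|z_i-x_*\|$ and $h_i$ are small. Then $H_i=\nabla^2\gamma(x_*)+O(e_i+h_i)$ has a bounded inverse, and

$$\|y_{s+1}-x_*\|\le C\big[(e_i+h_i+\|y_s-x_*\|)\,\|y_s-x_*\|+h_i\big].$$

By induction, $\|y_s-x_*\|=O(e_i^{s+1}+h_i)$ for $s\le t$.

All three candidates in (iv) lie in a neighbourhood of $x_*$ on which $\gamma(x)-\gamma(x_*)$ is comparable to $\|x-x_*\|^2$. Thus $\gamma(z_{i+1})\le\gamma(y_t)$ implies $e_{i+1}=O(e_i^{t+1}+h_i)$. For $\delta_i=e_i+h_i^{1/(t+1)}$ we obtain

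$$\delta_{i+1}\le C'\delta_i^{t+1}$$

whenever $\delta_i$ is small enough. As $x_*$ is an accumulation point, arbitrarily small $\delta_i$ occur. Hence $\delta_i\le\exp(-c(t+1)^i)$ for some $c>0$ and all large $i$. The at most $N$ points of cycle $i$ lie within $O(\delta_i)$ of $x_*$, which gives the stated order. ∎

Let $\lambda_*(\ell)$ be the supremum of the numbers $\lambda$ with the following property. For every structure (1.2), some method has R-order at least $\lambda$ on every analytic problem with that structure, whenever $x_0$ is sufficiently close to a minimizer with positive definite Hessian. A randomized method need only achieve this with positive probability.

**COROLLARY 8.** *As $\ell\to\infty$,*

$$2\ln\ell-2\ln\ln\ell-O(1)\ \le\ \ell^2\ln\lambda_*(\ell)\ \le\ 2\ln\ell+4\ln\ln\ell+O(1).$$

*The same bounds hold for the highest R-order with which minimizers of analytic functions of $\ell$ variables, having positive definite Hessian, can be computed from function values.*

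PROOF. For the lower bound take $t=\lceil\ell/\ln\ell\rceil$ in the local part of the preceding proof. Then $N=\frac12\ell^2(1+O(1/\ln\ell))$.

For the upper bound take $q=\lceil\ell/\ln^2\ell\rceil$ and the largest $t$ allowed by (3.5). Then

$$tq=\tfrac12\ell^2(1+O(1/\ln\ell)),\qquad t\le\ell\ln^2\ell.$$

Apply Theorem 6 to each starting point in a countable dense subset of $\mathcal D$. By Fubini's theorem there is a single problem (3.1) on which (3.6) holds almost surely for all of them. They include points arbitrarily close to $x_*$, so $\lambda_*(\ell)\le(6t+7)^{1/(tq)}$.

In (3.1) the values of $g$ and $\gamma$ determine each other. Conversely, for $n=\ell$ the scheme above can difference the objective function directly. This proves the last assertion. ∎

## 5. Summary and discussion

The economy of secant updating established in [10] does not extend to inconsistent problems under the same smoothness assumption. If the Jacobian is merely Lipschitz, no method converges superlinearly on all problems, and for small residuals each Gauss–Newton contraction costs $\ell+1$ evaluations in the worst case. This holds even with an exact initial Jacobian and a single nonlinear residual.

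With Lipschitz second derivatives, global and superlinear convergence is possible at minimizers with positive definite Hessian. However, to leading order in $\ell$, no use of memory, randomization or analyticity improves on differencing with a periodically refreshed Hessian. Doubling the number of correct digits asymptotically takes $(1+o(1))\,\ell^2/(2\log_2\ell)$ evaluations.

For a regular square system, Shamanskii's method has order $(t+1)^{1/(\ell+t)}$, and with a suitable $t$ it needs only $(1+o(1))\,\ell/\log_2\ell$ evaluations per doubling. Inconsistency therefore costs at least a factor of about $\ell/2$, however small the residual may be. For $\ell=100$, order $1.026$ is attainable on square systems, whereas Theorem 6 with $q=1$ excludes order $1.0021$ for least squares.

These results assume exact arithmetic, and the rapidly shrinking increments of Section 4 serve only to show that the barrier is asymptotically sharp. They do not exclude gains from secant updates on particular problems or at moderate accuracy. The exact value of $\lambda_*(\ell)$ for fixed $\ell\ge2$ remains undetermined, and we do not know whether the logarithm in Theorem 3 can be removed.
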